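# Depth vs width under translation invariance: how much a tree can save in mean square

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree network of polynomial size can compute functions of $d$ pixels for which a shallow network of product units needs width $\exp(\Omega(d))$. Translation-invariant recognition has been proposed as the reason why such functions matter in vision. We show that invariance rules out a gain of this size. Throughout, receptive fields in the same layer do not overlap, and errors are relative, in root mean square, over independent identically distributed pixels.

Let a function on a periodic $D$-dimensional grid, with a fixed number of gray levels, be invariant under translations. Suppose that a dyadic tree approximates it within $d^{-1/2}$, using either polynomially many sum-product channels or a bounded number of Lipschitz channels. Then a shallow network with $\exp(O(d^{1/D}\log^2 d))$ product units approximates it to any fixed accuracy. For uniform binary images the units can be linear rectifiers. The exponent $1/D$ is optimal for sum-product trees compared with product units.

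The proof uses a general result that needs no symmetry. Up to a quasi-polynomial change and a small increase in error, the shallow width of every function equals its approximate matrix rank across a random split of the pixels.

## 1 Introduction

Poggio, Anselmi and Rosasco [1] explain the success of depth in two steps. Functions with the structure of a tree are exponentially cheaper for deep networks than for shallow ones. Vision calls for such functions, because it must recognize objects in clutter wherever they appear.

These steps concern different properties of the target, compositionality and invariance. We ask how large the gain from depth can be for a function that has both. In mean square, and for sum-product trees of polynomial size, we determine the largest gain up to logarithmic factors in the exponent. It is exponential in the *side* of the image, and not in its area.

## 2 Summary of argument

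Call a set of pixels *cheap* if the target is close to a short sum of terms of the form (function of the set) × (function of the other pixels). The argument has four parts.

- A small tree network makes one quadrant of the image cheap. Invariance makes all its translates cheap. Intersecting two translates, we find that all rectangles are cheap.
- Entropy inequalities pass from rectangles to arbitrary sets. If rectangles have entropy at most $a$, every subset of an $n\times n$ image has entropy $O(an)$, although it may contain $n^2/2$ pixels.
- If a fair share of all sets are cheap, then the target has a small shallow network (Theorem 3). This is a converse to the usual method for proving lower bounds on width. Together with the first two parts it gives the upper bound (Theorem 1).
- A sum of one-dimensional computations, one along each row, shows that the exponent cannot be lowered for sum-product trees (Theorem 2).

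## 3 Previous work

The approximation theory of functions on trees was developed from [1] in [2]. The closest result to ours is that of Cohen, Sharir and Shashua [3]. They show that almost every sum-product tree with $k$ channels and $q$ functions per pixel needs shallow width $\min(k,q)^{d/2}$, even with shared weights. Sharing weights does not make a tree invariant under all translations, and their theorem does not address invariant targets. Their lower bound is a matrix rank across one split. Ranks and entropies of splits are studied further in [4, 5], and overlapping receptive fields in [6].

In physics it is known that an area law for entanglement makes trees expensive in two dimensions [7]. Theorem 1 describes the invariant tensors that fall well below an area law. Brandão and Harrow [8] derive product approximations from low entanglement, but for local observables, whereas we approximate the whole vector. The first example in Theorem 2 uses a device of Ge and Eisert [9], who superpose the translates of a lower-dimensional state.

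The quantity $P$ of Section 6 is the acceptance probability of the product test of Harrow and Montanaro [10]. They prove that it is close to 1 exactly when the tensor is close to a product. Soleimanifar and Wright [11] give a proof by induction on the sites, and we also remove one site at a time. We need the opposite regime, in which $P$ is tiny, and those results do not reach it. Exact algebraic questions related to Theorem 3 are studied in [12].

Lemma 1 is an approximate version of a rank inequality of Cadney, Huber, Linden and Winter [13]. We also use strong subadditivity [14] and Maurey's sampling argument [15]. To our knowledge Theorems 1 and 3 and Lemma 3 are new.

## 4 Network components

Let $V$ be a set of $d$ pixels. Their values are independent, with a common law $\nu$, and $\|\cdot\|$ is the $L^2$ norm for this distribution. Fix a subspace $H$ of the complex space $L^2(\nu)$, of dimension $q\ge2$. A *target* is a function $F\in H^{\otimes V}$ with $\|F\|=1$.

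If there are $q$ gray levels, every nonzero function is a target after scaling. By *binary images* we mean the uniform distribution on $\{0,1\}^V$, with $F$ real.

**Shallow networks.** A *product unit* computes $\prod_p u_p(x_p)$ with $u_p\in H$. A shallow network of width $r$ is a linear combination of $r$ product units, as in [3]. Let $W_\eta(F)$ be the least width that achieves error at most $\eta$.

We allow complex factors. If $F$ is real and $H$ has a real basis, restricting to real factors multiplies the width by at most $d+1$. Indeed, $\prod_p(a_p+tb_p)$ at $t=i$ is a linear combination of its values at $d+1$ real points $t$, and we may then take real parts.

For binary images we also consider *ramp networks*
$$\sum_{j=1}^r c_j\,|\langle w_j,x\rangle+b_j|_+ ,$$
with integer vectors $w_j$ and arbitrary real $b_j,c_j$. The *size* is the maximum of $r$ and the $\|w_j\|_\infty$. Let $R_\eta(F)$ be the least size that achieves error at most $\eta$.

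**Splits.** A *split* is a subset $C\subseteq V$. The *rank* of $G$ across $C$ is the least number of terms in an expansion
$$G(x)=\sum_j a_j(x_C)\,b_j(x_{V\setminus C}).$$

**Definition 1.** *The split $C$ is $(k,\epsilon)$-cheap for $F$ if $F$ is within $\epsilon$ of a function of rank at most $k$ across $C$.*

In orthonormal bases, $F$ is a matrix $F_C$ with rows for $H^{\otimes C}$ and columns for $H^{\otimes(V\setminus C)}$. Put $\rho_C=F_CF_C^*$. By the singular value decomposition, $C$ is $(k,\epsilon)$-cheap exactly when some orthogonal projection $\Pi$ on $H^{\otimes C}$, of rank at most $k$, satisfies $\|F-\Pi F\|\le\epsilon$. The approximant in Definition 1 need not lie in $H^{\otimes V}$, since projecting onto that space increases neither its rank nor its error.

A shallow network of width $r$ has rank at most $r$ across every split. A ramp network of size $R$ has rank at most $3dR^2$, because the part of $\langle w_j,x\rangle$ that comes from $C$ takes at most $2dR+1$ values.

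**Trees.** The leaves of a tree are the pixels, each used once. The *field* of a node is the set of pixels below it. We consider two kinds of nodes.

- In a *sum-product tree* with $k$ channels, a leaf outputs $k$ functions of its pixel, and an inner node outputs $k$ bilinear forms in the outputs of its two children. The root has one output. This is the Hierarchical Tucker format. The functions it computes are exactly those of rank at most $k$ across every field [16].
- In a *general tree*, as in [1], the nodes are arbitrary functions. Suppose the node with field $C$ outputs $m$ numbers in $[0,1]$, and the output of the network is $\mathrm{Lip}$-Lipschitz in these numbers for the maximum norm. Rounding them shows that the network is uniformly within $\epsilon$ of a function of rank at most $(1+\mathrm{Lip}/\epsilon)^m$ across $C$.

In both cases a small tree that approximates $F$ makes its fields cheap. The upper bounds use no other property of the tree.

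## 5 How much hierarchies save on invariant tasks

Let $V=\mathbb Z_n^D$ with $n$ even, so that $d=n^D$. A target is *invariant* if cyclic translations of the image leave it unchanged. A *box* is a product of cyclic intervals, each of which may be the whole circle. The *half cube* is $\{0,\dots,n/2-1\}^D$.

When $n$ is a power of two, the *dyadic tree* is obtained by halving the axes in turn. The half cube is one of its fields. We write $A_D$ for constants that depend only on $D$.

**Theorem 1.** *Let $F$ be an invariant target for which the half cube is $(k,\epsilon)$-cheap, where $k\ge1$ and $0\le\epsilon\le1$. For $0<\eta\le1$ put*
$$M=\frac{n\ln(kqd)+\epsilon^2d\ln q}{\eta^2}.$$
*Then*
$$\ln W_\eta(F)\le A_D\,M\,\ln\!\big(q(2+d/M)\big).\tag{1}$$
*For binary images the same bound holds for $\ln R_\eta(F)$.*

**Corollary 1.** *Fix $D$, $q$ and $\eta$. Suppose that a dyadic tree approximates an invariant target $F$ within $d^{-1/2}$. Suppose that it is either a sum-product tree with $d^{O(1)}$ channels, or a general tree with $m=O(1)$ and $\mathrm{Lip}=d^{O(1)}$ at the half cube. Then*
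$$W_\eta(F)\le\exp\!\big(O(d^{1/D}\log^2d)\big).$$
*For binary images the same bound holds for $R_\eta(F)$.*

The corollary follows because in both cases the half cube is $(d^{O(1)},2d^{-1/2})$-cheap.

### 5.1 From one field to all boxes

**Lemma 1.** *Let $\epsilon>0$. If $X$ and $Y$ are $(k,\epsilon)$-cheap for a target $F$, then $X\cap Y$ is $(k^2/\epsilon^4,3\epsilon)$-cheap.*

*Proof.* Let $\Pi$ and $\Pi'$ be the projections for $X$ and $Y$. Their partial traces
$$T=\operatorname{tr}_{X\setminus Y}\Pi,\qquad T'=\operatorname{tr}_{Y\setminus X}\Pi'$$
are positive semidefinite operators on $H^{\otimes(X\cap Y)}$, each of trace at most $k$. Let $Q$ project onto the eigenspaces of $T$ with eigenvalue at most $4\epsilon^4/k$. Then $I-Q$ has rank at most $k^2/\epsilon^4$.

Extend all three projections by the identity to $H^{\otimes(X\cup Y)}$. There,
$$\|\Pi Q\Pi'\|_{\rm HS}^2=\operatorname{tr}(\Pi Q\Pi'Q)=\operatorname{tr}(QTQ\,T')\le4\epsilon^4,$$
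where the last trace is over $H^{\otimes(X\cap Y)}$. So $\Pi Q\Pi'$ has operator norm at most $2\epsilon^2$. This remains true after extension to $H^{\otimes V}$.

Put $a=\|QF\|$. Both $Q\Pi F$ and $Q\Pi'F$ are within $\epsilon$ of $QF$. Hence
$$a^2-2a\epsilon-\epsilon^2\le|\langle Q\Pi F,Q\Pi'F\rangle|\le2\epsilon^2,$$
which gives $a\le3\epsilon$. Thus $I-Q$ is the required projection. ∎

### 5.2 From boxes to all splits

The *entropy* of a split is $S(C)=-\operatorname{tr}(\rho_C\ln\rho_C)$. Write $S(X|Y)=S(X\cup Y)-S(Y)$. We have $S(\emptyset)=0$, and for pairwise disjoint $X,Y,Z$,
$$S(X|Y\cup Z)\le S(X|Y),\tag{2}$$
$$S(X|Y)+S(X|Z)\ge0.\tag{3}$$
These are the two standard forms of strong subadditivity of the von Neumann entropy [14]. Taking $Y=\emptyset$ in (2) gives subadditivity on disjoint sets.

The next lemma uses only these properties. We state it abstractly because the induction changes the set function.

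**Lemma 2.** *Let $S$ be a translation-invariant real function on the subsets of $\mathbb Z_n^D$, with $S(\emptyset)=0$, that satisfies (2) and (3). Suppose $S(B)\le a+b|B|$ for every box $B$, where $a,b\ge0$. Then every set $C$ satisfies*
$$S(C)\le(3\cdot2^{D-1}-2)\,an+(2D-1)\,bn^D.$$

*Proof.* For $D=1$, subadditivity gives $S(C)\le n(a+b)$.

Let $D\ge2$ and $m=n/2$. Cut the grid into slices $Z_j=\{j\}\times\mathbb Z_n^{D-1}$, and put
$$Q^-=Z_{-1}\cup\dots\cup Z_{-(m-1)},\qquad Q^+=Z_1\cup\dots\cup Z_{m-1}.$$
The sets $Q^-,Z_0,Q^+$ are disjoint. For $X\subseteq Z_0$ define
$$s(X)=S(X|Q^-)+S(X|Q^+).$$

*The function $s$ satisfies the hypotheses in dimension $D-1$.* It vanishes on the empty set and is invariant under translations of the slice. Also
$$s(X|Y)=S(X|Y\cup Q^-)+S(X|Y\cup Q^+).$$
So (2) for $s$ follows from (2) for $S$. To obtain (3), pair the conditioning set $Y\cup Q^-$ with $Z\cup Q^+$, and pair $Y\cup Q^+$ with $Z\cup Q^-$.

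Now let $X\subseteq Z_0$ be a box, and let $X_j$ be its copy in $Z_j$. By telescoping, invariance and (2),
$$a+bm|X|\ge S(X_0\cup\dots\cup X_{m-1})=\sum_{j=0}^{m-1}S(X\,|\,X_{-1}\cup\dots\cup X_{-j})\ge m\,S(X|Q^-).$$
Telescoping in the other order gives the same bound with $Q^+$. Hence $s(X)\le4a/n+2b|X|$ on boxes. By induction, every $X\subseteq Z_0$ satisfies
$$s(X)\le4(3\cdot2^{D-2}-2)\,a+2(2D-3)\,bn^{D-1}.\tag{4}$$

*Removing the conditioning.* Let $X\subseteq Z_0$, and let $Q$ be either of $Q^\pm$. Then
$$S(X)-S(X|Q)=S(Q)-S(Q|X)\le S(Q)-S(Q|Z_0)=S(Z_0)-S(Z_0|Q)\le2S(Z_0).$$
The first inequality is (2). The second is (3) with one conditioning set empty. The slice $Z_0$ is a box. Averaging over the two choices of $Q$ and using (4), we get
$$S(X)\le\tfrac12s(X)+2a+2bn^{D-1}\le(3\cdot2^{D-1}-2)\,a+(2D-1)\,bn^{D-1}.$$
By invariance this holds for subsets of every slice. Sum it over the $n$ slices of $C$. ∎

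*Proof of Theorem 1.* Put $\epsilon_1=\max(\epsilon,1/(qd))$. Every translate of the half cube is $(k,\epsilon_1)$-cheap. A box $B$ with sides at most $n/2$ is the intersection of two such translates. By Lemma 1, a subspace of dimension at most $k^2/\epsilon_1^4$ carries all but $9\epsilon_1^2$ of the trace of $\rho_B$.

Deleting the blocks of $\rho_B$ between this subspace and its orthogonal complement cannot decrease the entropy. Therefore
$$S(B)\le\ln2+\ln(k^2/\epsilon_1^4)+9\epsilon_1^2|B|\ln q\le5\ln(kqd)+9\epsilon_1^2|B|\ln q.$$
Every box is a disjoint union of at most $2^D$ boxes of this kind. So Lemma 2 applies with $a=5\cdot2^D\ln(kqd)$ and $b=9\epsilon_1^2\ln q$. It gives
$$S(C)\le E:=A_D\,\eta^2M\qquad\text{for every }C\subseteq V.$$

By Markov's inequality, the eigenvalues of $\rho_C$ below $e^{-9E/\eta^2}$ have sum at most $\eta^2/9$. There are at most $e^{9E/\eta^2}$ other eigenvalues. Thus every split is $(e^{9E/\eta^2},\eta/3)$-cheap.

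Apply Theorem 3, which is proved independently in Section 6, with $\theta=1$ and with both error parameters equal to $\eta/3$. Its parameter $K$ is at most $A_DM$. The function $K\mapsto K\ln(q(2+d/K))$ is increasing, so (1) follows, both for $W_\eta$ and for $R_\eta$. ∎

### 5.3 Sanity check: both terms of the bound are needed

**Theorem 2.** *Consider binary images with $D\ge2$, where $n\ge4$ is a power of two.*

1. *For each integer $1\le t\le n^{D-1}$ there is an invariant target, computed exactly by a dyadic sum-product tree with $n^{D-1}4^t$ channels, such that*
$$W_{1/2}(F)\ge\frac{3}{4n^{D-1}}\,2^{t(n/2-1)}.$$
2. *For each power of two $\tau$ with $2\le\tau\le n/2$ there is an invariant target for which the half cube is $(\tau,\tau^{-1/2})$-cheap and*
$$W_{1/2}(F)\ge\frac{3}{4\tau}\,2^{d/\tau}.$$

*The same lower bounds hold for $3dR_{1/2}(F)^2$.*

*Proof.* Write a pixel as $(j,\ell)$, with $j\in\mathbb Z_n$ and $\ell\in\mathbb Z_n^{D-1}$. Let $C$ be the set of pixels with $j$ even.

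Consider a function $(-1)^{y^{\top}Bz}$, where $y=x_C$, $z=x_{V\setminus C}$, and $B$ has rank $\kappa$ over $\mathbb F_2$. Invertible linear changes of $y$ and $z$ turn it into a product of $\kappa$ factors $(-1)^{y_iz_i}$. So its nonzero singular values across $C$ all equal $2^{-\kappa/2}$.

Suppose $F$ is the normalized sum of $N$ such functions, with the same $\kappa$ and with nonnegative pairwise inner products. The sum has norm at least $\sqrt N$. Hence the squared singular values of $F$ are at most $N2^{-\kappa}$. An approximation with error $1/2$ must capture squared singular values of total at least $3/4$. Its rank across $C$ is therefore at least
$$\frac3{4N}\,2^\kappa.\tag{5}$$
By Section 4, it suffices to exhibit suitable sums.

For part 1, put
$$g_\ell(x)=(-1)^{\sum_{j\in\mathbb Z_n}x_{j,\ell}\,x_{j+1,\ell}}.$$
Its matrix $B$ is the identity plus a cyclic shift of order $n/2$, which has rank $n/2-1$. Fix a set $T\subseteq\mathbb Z_n^{D-1}$ of size $t$, and normalize
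$$\sum_{z\in\mathbb Z_n^{D-1}}\ \prod_{\ell\in T+z}g_\ell.$$
This function is invariant. The inner product of two terms is an even power of $\mathbb Eg_\ell$, because two sets of equal size have a symmetric difference of even size. So (5) applies with $N=n^{D-1}$ and $\kappa=t(n/2-1)$.

A box separates at most two adjacent pairs on each line, and each factor $(-1)^{xx'}$ has rank 2. So the rank across every box is at most $n^{D-1}4^t$.

For part 2, define for $a\in\mathbb Z_\tau$
$$G_a(x)=\prod_\ell\ \prod_{j\equiv a\ (\mathrm{mod}\ \tau)}(-1)^{x_{j-1,\ell}\,x_{j,\ell}},$$
and normalize the invariant sum $\sum_aG_a$. The inner product of two terms is a real number raised to the even power $n^{D-1}$. So (5) applies with $N=\tau$ and $\kappa=d/\tau$.

For $a\ne0$ the function $G_a$ has rank one across the half cube. Dropping $G_0$ changes the normalized sum by at most $\tau^{-1/2}$. ∎

With $t=1$, a tree with $O(d)$ channels computes an invariant function that needs shallow width $\exp(\Omega(d^{1/D}))$. This matches Corollary 1 up to logarithmic factors in the exponent.

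More generally, let $n$ be large and $d^2\le k\le2^{n^{D-1}}$. Taking $t=\lfloor\log_4(k/d)\rfloor$ gives $\ln W_{1/2}=\Omega(n\ln k)$, which is the first term of $M$. Part 2 shows that the term $\epsilon^2d$ is needed as well.

## 6 A general framework: width and random splits

We now drop the grid and the invariance. One expensive split forces a shallow network to be wide. The next theorem shows that, up to a logarithmic factor in the exponent, this is the only obstruction, and that a random split reveals it.

**Theorem 3.** *Let $F$ be any target. Suppose that at least a fraction $\theta>0$ of the $2^d$ splits are $(k,\epsilon)$-cheap, where $k\ge1$. For $0<\eta\le1$ put*
$$K=\ln\frac{8k}{\theta\eta^2},\qquad \Lambda=\ln\!\big(q(2+d/K)\big).$$
*Then*
$$\ln W_{\epsilon+\eta}(F)\le21K\Lambda.$$
*For binary images, $\ln R_{\epsilon+2\eta}(F)\le AK\Lambda$ with an absolute constant $A$.*

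In particular, let $\epsilon<1$, and let $k_\epsilon(F)$ be the least $k$ for which at least half of the splits are $(k,\epsilon)$-cheap. Then
$$k_\epsilon(F)\le W_\epsilon(F),\qquad W_{\epsilon+\eta}(F)\le\left(\frac{16\,k_\epsilon(F)}{\eta^2}\right)^{21\ln(3qd)}.\tag{6}$$

### 6.1 Random splits detect product units

For $\psi\in H^{\otimes V}$, form $\rho_C$ from $\psi$ as in Section 4, without normalizing. Define
$$P(\psi)=2^{-d}\sum_{C\subseteq V}\operatorname{tr}\rho_C^2,\qquad \mu(\psi)=\max|\langle v,\psi\rangle|,$$
where the maximum is over product units $v$ of norm one.

**Lemma 3.** *Let $0<\delta\le1/2$ and $c=1/(8\ln(q/\delta))$. Then*
$$P(\psi)\le(1+\delta/3)^d\,\mu(\psi)^{2c}\,\|\psi\|^{4-2c}.$$

*Proof.* On two copies of $H^{\otimes V}$, let $\Sigma_p$ exchange the two copies of pixel $p$. Then $\operatorname{tr}\rho_C^2=\langle\psi\otimes\psi,\prod_{p\in C}\Sigma_p\,(\psi\otimes\psi)\rangle$. The operators $\Pi_p=(I+\Sigma_p)/2$ are commuting orthogonal projections, so
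$$P(\psi)=\Big\|\prod_p\Pi_p\,(\psi\otimes\psi)\Big\|^2.$$

We use induction on $d$. For $d=0$ the vector $\psi$ is a scalar, and both sides of the claim equal $|\psi|^4$. For $d\ge1$ we may assume $\|\psi\|=1$.

*Removing one pixel.* The singular value decomposition at the first pixel reads
$$\psi=\sum_{a=0}^{q-1}e_a\otimes\psi_a.$$
Here the $e_a$ are orthonormal, the $\psi_a$ are orthogonal, and the numbers $\lambda_a=\|\psi_a\|^2$ are nonincreasing. Put
$$\lambda=\lambda_0,\qquad\beta=1-\lambda,\qquad\gamma=\sum_{a\ge1}\lambda_a^2\le\beta\min(\beta,\lambda).$$

Let $\Pi'$ be the product of the $\Pi_p$ over the other pixels, and put $z_{ab}=\Pi'(\psi_a\otimes\psi_b)$. Since $\Pi'$ absorbs the exchange of all those pixels, $z_{ab}=z_{ba}$. The vector $\sum_{a,b} e_a\otimes e_b\otimes z_{ab}$ is therefore already symmetric at the first pixel, and
$$P(\psi)=\|z_{00}\|^2+2\sum_{a\ge1}\|z_{0a}\|^2+\sum_{a,b\ge1}\|z_{ab}\|^2.\tag{7}$$

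For $u\in\mathbb C^q$ let $\psi_u=\sum_au_a\psi_a$. Then
$$P(\psi_u)=\Big\|\sum_{a,b}u_au_bz_{ab}\Big\|^2,\qquad\mu(\psi_u)\le|u|\,\mu(\psi).$$

*A random choice of $u$.* Put
$$w=\min\big(\tfrac12,\max(\beta,\delta)\big),\qquad s=\frac1{2w}\ge1.$$
Note that $\delta\le w\le\beta+\delta$. Take $u=(1,\sqrt s\,g_1,\dots,\sqrt s\,g_{q-1})$, where the $g_a$ are independent standard complex Gaussians with $\mathbb E|g_a|^2=1$. Terms of different degree in $g$ are orthogonal, so
$$\mathbb EP(\psi_u)=\|z_{00}\|^2+4s\sum_{a\ge1}\|z_{0a}\|^2+2s^2\sum_{a,b\ge1}\|z_{ab}\|^2.$$
Since $4sw=2$ and $2s^2w\ge1$, comparison with (7) gives
$$P(\psi)\le(1-w)P(\psi_0)+w\,\mathbb EP(\psi_u).$$

Let $N=\|\psi_u\|^2=\lambda+s\sum_{a\ge1}\lambda_a|g_a|^2$. Apply the induction hypothesis to $\psi_0$ and to $\psi_u$. It remains to prove
$$J:=(1-w)\lambda^{2-c}+w\,\mathbb E\big[|u|^{2c}N^{2-c}\big]\le1+\delta/3.\tag{8}$$

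*The estimate with $c$ replaced by zero.* We have $\mathbb EN^2=(\lambda+s\beta)^2+s^2\gamma\ge1$. Hence
$$J_0:=(1-w)\lambda^2+w\,\mathbb EN^2=\lambda+\tfrac s2(\beta^2+\gamma).$$
If $\beta\ge1/2$, then $s=1$, and we use $\gamma\le\beta\lambda$. If $\beta<1/2$, then $s\beta\le1/2$, and we use $\gamma\le\beta^2$. In both cases
$$J_0\le1-\beta/2,\qquad\mathbb EN^2\le5/2.$$

*The cost of positive $c$.* By the weighted arithmetic-geometric mean inequality, $\lambda^{1-c}\le\lambda+c\beta$. So $\lambda^{2-c}\le\lambda^2+c\beta$. Also
$$\mathbb E|u|^4=(1+s(q-1))^2+s^2(q-1)\le2s^2q^2\le(q/\delta)^2.$$
Hölder's inequality and $\mathbb EN^2\ge1$ now give
$$\mathbb E\big[|u|^{2c}N^{2-c}\big]\le(\mathbb E|u|^4)^{c/2}(\mathbb EN^2)^{1-c/2}\le e^{1/8}\,\mathbb EN^2.$$
Finally, $c\le1/(8\ln4)<1/10$ and $\frac52(e^{1/8}-1)<\frac13$. Therefore
$$J\le J_0+c\beta+\frac w3\le1-\frac\beta2+\frac\beta{10}+\frac{\beta+\delta}3\le1+\frac\delta3.$$
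This is (8). ∎

### 6.2 From one product unit to a network

*Proof of Theorem 3.* Put $\delta=\min(1/2,K/d)$ and $L=e^{10K\Lambda}$. Then $\ln(q/\delta)\le\Lambda$.

Let $\mathcal K$ be the convex hull of the product units of norm one. It is compact and is closed under multiplication by phases. Let $F'$ be the point of $L\mathcal K$ nearest to $F$, and put $\Delta=\|F-F'\|$. We claim that $\Delta\le\epsilon+\eta/2$.

Assume $\Delta>0$, and let $\phi=(F-F')/\Delta$. The point $F'$ maximizes $\operatorname{Re}\langle\phi,\cdot\rangle$ on $L\mathcal K$. Hence
$$1\ge\operatorname{Re}\langle\phi,F\rangle=\Delta+L\mu(\phi).\tag{9}$$
In particular $\mu(\phi)\le1/L$. Lemma 3 gives
$$P(\phi)\le e^{K/3}L^{-2c}\le e^{K/3-5K/2}\le e^{-2K}\le\frac{\theta\eta^4}{16k^2}.$$

The cheap splits form a fraction at least $\theta$ of all splits. So across one of them, say $C$, the fourth powers of the singular values of $\phi$ have sum at most $P(\phi)/\theta$. The largest singular value is then at most $\eta/(2\sqrt k)$.

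Let $G$ be the best approximation to $F$ of rank at most $k$ across $C$. Then $\|F-G\|\le\epsilon$ and $\|G\|\le1$, so the singular values of $G$ have sum at most $\sqrt k$. By (9),
$$\Delta\le|\langle\phi,F\rangle|\le\epsilon+|\langle\phi,G\rangle|\le\epsilon+\eta/2.$$
This proves the claim.

Write $F'=L\,\mathbb Ev$ for a random product unit $v$ of norm one. For independent copies $v_1,\dots,v_r$,
$$\mathbb E\Big\|F'-\frac Lr\sum_jv_j\Big\|^2\le\frac{L^2}r.$$
With $r=\lceil4L^2/\eta^2\rceil$, some choice of the $v_j$ satisfies
$$\Big\|F-\frac Lr\sum_{j=1}^rv_j\Big\|\le\epsilon+\eta.\tag{10}$$
Since $r\le e^KL^2$ and $\Lambda>1$, we have $\ln r\le21K\Lambda$. The Appendix converts (10) into a ramp network. ∎

### 6.3 The gain from depth is bounded by prior information

In [1] the deep network is given the structure of the target and the shallow network is not. Theorem 3 shows that a large gain from a sum-product tree requires this knowledge.

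**Corollary 2.** *Let $d\ge2$ be a power of two, and assign the pixels to the leaves of a balanced binary tree uniformly at random. Suppose that, with probability at least $\theta$, some sum-product network on the resulting tree with $k$ channels approximates $F$ within $\epsilon$. Then, for $0<\eta\le1$,*
$$\ln W_{\epsilon+\eta}(F)\le21\ln(3qd)\,\Big(\ln\frac1\theta+\ln\frac{8k(d+1)}{\eta^2}\Big).$$

*Proof.* The field of the left child of the root is a uniformly random set of size $d/2$. Such sets form a fraction at least $1/(d+1)$ of all splits. Apply Theorem 3 with fraction $\theta/(d+1)$, and use $\Lambda\le\ln(3qd)$. ∎

The term $\ln(1/\theta)$ measures the information needed to choose a good wiring. For fixed $q$ and $\eta$, a polynomial-size tree that works for most wirings saves at most a quasi-polynomial factor over a shallow network.

## 7 Remarks on symmetry, overlap and limitations

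- *Invariance and dimension both matter.* Take the product of $(-1)^{x_px_{p'}}$ over all pairs of sibling leaves. It needs two channels, yet its shallow width is $\exp(\Omega(d))$ by (5). For $D=1$ the invariant function $g_\ell$ has the same property with four channels. So translations restrict the gain on images and video, but not on sequences.

- *Overlap matters.* The invariant function $\prod_\ell g_\ell$ needs shallow width $\exp(\Omega(d))$. One layer of overlapping two-pixel features, followed by product pooling, computes it. Theorem 1 therefore does not extend to overlapping convolutions.

- *Lower bounds transfer from shallow networks to trees.* Fix $D$, $q$ and $a>0$, and suppose an invariant target has $W_{1/2}(F)\ge\exp(d^{1/D+a})$. By Theorem 1, a dyadic sum-product tree needs $\exp(\Omega(d^a/\log d))$ channels to approximate it within $d^{-1/2}$.

- *VC-dimension.* A one-hidden-layer ramp architecture of width $r$ has VC-dimension polynomial in $r$ and $d$ [17]. For invariant targets on planar binary images that satisfy Corollary 1, a shallow architecture of VC-dimension $\exp(O(\sqrt d\log^2d))$ thus suffices at any fixed mean-square accuracy.

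- *What is not proved.* The upper bounds concern mean-square error under independent pixels. They do not cover uniform error or correlated image distributions. The matching lower bound uses sum-product trees with at least $4n^{D-1}$ channels. We do not claim that the bound is sharp for fewer channels, or for general trees with boundedly many Lipschitz channels. We also do not know whether the logarithm in the exponent of (6) can be removed.

## Appendix: from product units to ramps

We complete the proof of Theorem 3 for binary images. Let $v=\prod_pu_p$ be one of the units in (10), scaled so that each $\|u_p\|=1$. Then $|u_p(0)|,|u_p(1)|\le\sqrt2$. Put
$$h=\frac{\eta}{8dL},\qquad B=\lceil4/h^2\rceil.$$

Every complex number $z$ with $|z|\le\sqrt2$ is within $4h$ of a number $e^{h(a+ia')}$ with integers $|a|,|a'|\le B$. To see this, first replace $z$ by $h$ if $|z|<h$. Then round the real and imaginary parts of its principal logarithm to multiples of $h$. Each step moves the number by at most $2h$.

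Round both values of each $u_p$ in this way. The resulting product $\tilde v$ satisfies
$$\|v-\tilde v\|\le(1+4h)^d-1\le8hd=\eta/L.$$
It has the form $\tilde v(x)=e^{h(\alpha(x)+i\alpha'(x))}$, where $\alpha$ and $\alpha'$ are affine forms with integer coefficients, bounded in absolute value by $dB$ on $\{0,1\}^V$.

The single form $y=\alpha+(2dB+1)\alpha'$ determines both $\alpha$ and $\alpha'$. Its values are integers of absolute value at most $Y=(2dB+1)^2$, and so its coefficients have absolute value at most $2Y$.

On the integers of $[-Y,Y]$, the $2Y+1$ ramps $|y-j|_+$ with $-Y-1\le j\le Y-1$ form a triangular basis of the real functions. Hence $\operatorname{Re}\tilde v$ is exactly a linear combination of these ramps.

Replace each $v_j$ in (10) by $\tilde v_j$. This adds at most $\eta$ to the error. Taking the real part does not increase the error, since $F$ is real. We obtain a ramp network with error at most $\epsilon+2\eta$ and size at most $r(2Y+1)$. The logarithm of this size is $O(\ln(dL/\eta))$. Since $K>2$, we have $K\Lambda\ge2\ln(2+d/2)\ge\ln d$, so this logarithm is $O(K\Lambda)$. ∎
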